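# A Superexponential Lower Bound for Blocking Pairs in Matching Games under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a matching game the players are the $n$ vertices of a weighted graph, and a coalition is worth the maximum weight of a matching among its members. Biró, Kern and Paulusma proved that it is NP-complete to decide if such a game has an imputation with at most $k$ blocking pairs. We study the exact complexity of this problem for weights encoded in binary. First we prove that, under the Exponential Time Hypothesis (ETH), no algorithm solves it in $2^{o(n\log\log\log n)}$ time, up to polynomial factors. Hence, under ETH, the problem is not polynomially solvable even if the input lists all $2^n$ coalition values. Second we show that single-exponential time suffices for $k=O(n)$ but, under ETH, not for $k\le nf(n)$, however slowly $f$ tends to infinity. Third we show that the exponent in our lower bound cannot be raised beyond order $n\log\log n$.

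## 1 Introduction

A bridge club enters its members in a pairs event, and it knows the prize that each possible partnership would win. It forms the most profitable partnerships and divides the winnings among all members. Two members complain if they receive less, taken together, than they could have won as partners. Complaints cannot always be avoided, so the treasurer wants as few as possible. Suppose that she is willing to go through every group of members and work out what it can win. With this amount of effort she can compute the classical solution concepts of cooperative game theory. Can she also minimize the number of complaints? We show that she cannot, under a standard complexity assumption. We begin with the definitions.

A *cooperative game* $(N,v)$ consists of a set $N$ of $n$ players and a value $v(S)$ for each *coalition* $S\subseteq N$. For $x\in\mathbb R^N$ we write $x(S)=\sum_{u\in S}x_u$. We call $x$ an *imputation* if $x(N)=v(N)$ and $x_u\ge v(\{u\})$ for all $u$. The *core* is the set of imputations with $x(S)\ge v(S)$ for all $S$. A game is given *explicitly* if the input lists all $2^n$ values. For explicit games, testing core nonemptiness and computing the nucleolus or the Shapley value take polynomial time.

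**Matching games.** Let $G=(N,E)$ be a simple graph with nonnegative rational edge weights $w$, encoded in binary. Let $\nu(G,w)$ be the maximum weight of a matching in $G$. The *matching game* on $G$ has $v(S)=\nu(G[S],w)$. It is an *assignment game* if $G$ is bipartite, and it is *simple* if $w\equiv1$. It is a *node matching game* if $w(uv)=w^*_u+w^*_v$ for some $w^*\in\mathbb R^N_+$; this includes the simple games.

The *blocking pairs* of a vector $x\in\mathbb R^N_+$ form the set
$$B(x)=\{uv\in E \mid x_u+x_v<w(uv)\}.$$
If $B(x)=\emptyset$, then $x$ is a *cover* of *weight* $x(N)$. The core consists of the imputations that are covers, and it may be empty. This led Biró, Kern and Paulusma [4] to the following problem.

**Blocking Pairs**
*Instance:* a weighted graph $G$ and an integer $k\ge0$.
*Question:* does the matching game on $G$ have an imputation $x$ with $|B(x)|\le k$?

They proved it NP-complete for simple games and noted that it can be solved by trying all sets of $k$ edges. Könemann, Larson and Steiner [12] gave an approximation algorithm for simple games on sparse graphs. See [3] for a survey. We are not aware of an earlier superexponential lower bound.

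The $O^*$-notation hides factors polynomial in the input length. The *Exponential Time Hypothesis* (ETH) says that, for some $\delta>0$, 3-SAT on $n$ variables cannot be solved in $O^*(2^{\delta n})$ time. We need two known results. The first combines the Sparsification Lemma [11] with the textbook reduction from 3-SAT [7].

**Theorem 1 ([7, 11]).** *Under ETH there is a $\delta>0$ such that Subset Sum with $m$ integers cannot be solved in $O^*(2^{\delta m})$ time.*

**Theorem 2 ([10]).** *In a weighted bipartite graph $G$, the minimum weight of a cover is $\nu(G,w)$.*

**Connection to other problems.** Matching Interdiction [15] asks if deleting at most $k$ edges can bring $\nu(G,w)$ down to at most a given number $K$. Bazgan, Toubaline and Vanderpooten [2] solve a version for minimum cost assignments in $O(n^{k+2})$ time. Biró et al. [5] study blocking pairs when money is shared only between partners. For roommates without payments, Chen et al. [6] exclude running times $f(k)n^{o(k)}$ under ETH.

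Closest to our work is Socała's proof [14] that Channel Assignment has no $2^{o(n\log n)}$ algorithm under ETH. From it we take the idea of compressing an instance into the exact weight of a perfect matching, encoded by the positions of pairs of vertices. The idea of guessing multiplicities to turn a function into a permutation comes from Cygan et al. [8].

Our setting has a difficulty that these papers do not meet: it has no hard constraints. Any edge can be ignored at the price of one blocking pair. Edges cannot be multiplied, and copying players more than a constant number of times would undo the compression.

**Our results and paper organization.** Sections 2 and 3 contain the two parts of our construction. In Section 4 we combine them to prove that, under ETH, Blocking Pairs cannot be solved in $O^*((\log\log n)^{\eta n})$ time for some $\eta>0$. We also show that ETH excludes $O^*(2^{O(n)})$ time as soon as $k/n$ is allowed to grow.

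In Section 5 we use standard tools to show the limits of such bounds. The problem can be solved in $O^*((\log n)^{O(n)})$ time, so a lower bound of the usual form $n^{\Omega(n)}$ is false. Single-exponential time suffices if $k=O(n)$, and also for node matching games. For explicit games, Blocking Pairs is therefore neither polynomially solvable nor NP-hard, assuming ETH. Logarithms have base 2 unless stated otherwise.

## 2 Assignment Games with a Reduced Budget

In this section we encode Subset Sum in a bipartite graph. Here one unit of money and one blocking pair count the same.

Let $q\ge2$, let $r$ be a positive multiple of $q2^q$, and let $\rho=r/q$. We write $I=\{0,\dots,r-1\}$, with addition modulo $r$, and $J=\{0,\dots,q-1\}$. For $i\in I$ and $j\in J$ let $\sigma(i,j)=i+j\rho\in I$.

An *array* is a mapping $\gamma:I\times J\to\mathbb Z$ such that $\gamma(i,j)\ne\gamma(i',j')$ whenever $i\ne i'$. A *solution* of $\gamma$ is a sequence $(j_i)_{i\in I}$ in $J$ such that $i\mapsto\sigma(i,j_i)$ is a permutation of $I$ and $\sum_i\gamma(i,j_i)=0$.

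**Lemma 1.** *Let $q=2^b$ for an integer $b$ with $rb\ge m$. Given a Subset Sum instance with $m$ integers, we can list at most $4^r$ arrays such that the instance is a yes-instance if and only if one of them has a solution. Each array takes time polynomial in $r$ and the input length.*

*Proof.* We pad the instance with zeros and split it into $r$ groups of $b$ integers. Let $\alpha(i,t)$, $t\in J$, be the subset sums of group $i$. We subtract the target from every $\alpha(0,t)$. The question is now whether $\sum_i\alpha(i,t_i)=0$ for some sequence $(t_i)$.

Choose an integer $\Omega>\max|\alpha(i,t)|$ and add $(2i-r+1)\Omega$ to every $\alpha(i,t)$. These shifts sum to zero over $i$, so the question is unchanged. Entries with different first indices are now different.

Call $\lambda:I\to J$ *sorted* if $\lambda(h)\le\lambda(h+\rho)\le\dots\le\lambda(h+(q-1)\rho)$ for $0\le h<\rho$. There are $\binom{2q-1}{q}^{\rho}\le4^r$ sorted mappings. For each of them we list the array $\gamma_\lambda(i,j)=\alpha(i,\lambda(\sigma(i,j)))$.

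A solution of $\gamma_\lambda$ gives a sequence $t_i=\lambda(\sigma(i,j_i))$ with $\sum_i\alpha(i,t_i)=0$. Conversely, take such a sequence $(t_i)$ and sort it within each residue class modulo $\rho$. This gives a sorted $\lambda$ and a residue-preserving permutation $\varphi$ with $\lambda(\varphi(i))=t_i$. We can write $\varphi(i)=\sigma(i,j_i)$, and then $(j_i)$ is a solution of $\gamma_\lambda$. $\square$

We now construct a weighted graph $G_\gamma$ from an array $\gamma$. For each *scale* $s\in\{1,\dots,q-1\}$ and each $j\in J$ we put
$$g_s=16q2^s+2+\frac1q,\qquad P_j=\sum_{s=1}^{j}g_s,\qquad W=P_{q-1},\qquad \Lambda=W-\frac{q-1}{q}.$$
Then $P_0=0$, the number $\Lambda$ is an integer, and $W+1\le16q2^q$.

For $1\le s\le q$ we cut $0,\dots,r-1$ into consecutive intervals of length $q2^s$, called *$s$-blocks*. Any two blocks are nested or disjoint. For a scale $s$, the $(s+1)$-block containing $i$ consists of two $s$-blocks. Let $S(i,s)$ be the one that does not contain $i$. The sets $S(i,1),\dots,S(i,q-1)$ are disjoint, and $h\in S(i,s)$ if and only if $i\in S(h,s)$.

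For each $i\in I$ we introduce two *movers* $p_i^+,p_i^-$, two *cells* $c_i^+,c_i^-$, and two sets $A_i^+,A_i^-$ of 16 *anchors* each. The resulting vertex set $V$ has size $36r$. Let
$$Z=r\max_{i,j}|\gamma(i,j)|,\qquad \varepsilon=\frac1{5qrZ}.$$
The edges are given in the following table, and their weights are $w=w_0+\varepsilon w_1$.

| Edge | Range | $w_0$ | $w_1$ |
|---|---|---|---|
| $p_i^+p_i^-$ | $i\in I$ | $W$ | $2Z$ |
| $c_i^+c_i^-$ | $i\in I$ | $0$ | $2Z$ |
| $p_i^+c_h^-$ | $h=\sigma(i,j)$ | $P_j$ | $2Z$ |
| $p_i^-c_h^+$ | $h=\sigma(i,j)$ | $W-P_j$ | $2Z$ |
| $p_i^+c_{h+1}^-$ | $h=\sigma(i,j)$ | $P_j$ | $2Z-\gamma(i,j)$ |
| $p_i^-c_{h+1}^+$ | $h=\sigma(i,j)$ | $W-P_j$ | $2Z+\gamma(i,j)$ |
| $p_i^+a$ | $a\in A_h^-,\ h\in S(i,s)$ | $P_s$ | $0$ |
| $p_i^-a$ | $a\in A_h^+,\ h\in S(i,s)$ | $W-P_{s-1}$ | $0$ |

The edges in the first two rows are the *links*. Those in the next four rows are the *$(i,j)$-edges*. The signs form a bipartition. There are no multiple edges, because $\rho\ge2$ and the sets $S(i,s)$ are disjoint for fixed $i$. Note that $0\le w_1\le3Z$ and that all values of $w_0$ are multiples of $1/q$.

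We first study the weighting $w_0$, for which we denote the set of blocking pairs by $B_0(x)$. We also write $x(u)$ for $x_u$. A vector $x$ is *regular*, with *positions* $(j_i)$, if it vanishes on all cells and anchors and
$$x(p_i^+)=P_{j_i},\qquad x(p_i^-)=W-P_{j_i}\qquad\text{for all } i\in I.$$

The anchors ensure that lowering a mover creates about as many blocking pairs as it saves money. To keep the graph small, each anchor has to serve many movers, so it might be profitable to pay off some anchors. The doubling of the numbers $g_s$ and the nesting of the blocks prevent this.

**Lemma 2.** *Every $x\in\mathbb R_+^V$ satisfies $x(V)+|B_0(x)|\ge r(W+\Lambda)$, with equality if and only if $x$ is regular. A regular vector has $x(V)=rW$ and $|B_0(x)|=r\Lambda$.*

*Proof.* We give each mover $p$ the *levels* $0=Q_0<\dots<Q_{q-1}=W$. Here $Q_t=P_t$ if $p$ has sign $+$, and $Q_t=W-P_{q-1-t}$ if $p$ has sign $-$.

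For $1\le t\le q-1$, *step* $t$ of $p$ is the set of non-link edges at $p$ with $w_0$-weight $Q_t$. Its scale is $s=t$ for sign $+$ and $s=q-t$ for sign $-$. In both cases its *length* $Q_t-Q_{t-1}$ equals $g_s$. It consists of $16q2^s$ edges to anchors and two edges to cells, so it has $g_s-1/q$ edges. Hence the number $e_t$ of edges in steps $t+1,\dots,q-1$ satisfies
$$Q_t+e_t=\Lambda+t/q. \tag{1}$$

In a regular vector, the two movers with index $i$ are at levels $j_i$ and $q-1-j_i$. They receive $W$ in total. By (1) they lie in $2\Lambda+(q-1)/q-W=\Lambda$ blocking pairs. This proves the last statement.

Now let $x\in\mathbb R^V_+$ be arbitrary, and let $R$ be the set of all cells and anchors. An edge $pu$ in a step of $p$ of scale $s$ is *paid* if $x_u\ge g_s/4$. For each mover $p$ we define three numbers:

- $\beta_p$ is the number of non-link edges at $p$ that lie in $B_0(x)$;
- $\ell_p$ is the number of paid edges at $p$;
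- $\mu_p$ is the least $\mu\ge0$ such that, in every step of $p$, at least half of the anchors receive at most $\mu$.

*Claim 1.* $\sum_p(\ell_p+\mu_p)\le\frac34x(R)$.

An anchor $a$ has $q2^s$ edges of scale $s$. If $s$ is the largest scale of a paid edge at $a$, then the number of paid edges at $a$ is at most $2q2^s\le g_s/8\le x_a/2$. A cell has $2q$ non-link edges, and if one of them is paid, then the cell receives at least $g_1/4\ge8q$. Therefore $\sum_p\ell_p\le\frac12x(R)$.

To bound the $\mu_p$ we use the covering argument behind the dyadic Hardy–Littlewood maximal inequality. Fix $\theta\ge0$, and let $T$ be the set of anchors of sign $-$ that receive more than $\theta$. Call a block $X$ *crowded* if $\bigcup_{h\in X}A_h^-$ contains more than $4|X|$ members of $T$.

Suppose that $\mu_p>\theta$ for $p=p_i^+$. Then, for some scale $s$, more than $8q2^s$ members of $T$ have their index in $S(i,s)$. So the $(s+1)$-block containing $i$ is crowded. The maximal crowded blocks are disjoint, and their total size is at most $|T|/4$. Hence at most $|T|/4$ movers of sign $+$ have $\mu_p>\theta$. The same holds with the signs exchanged. Integrating over $\theta$ gives $\sum_p\mu_p\le\frac14x(R)$, and Claim 1 follows.

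For a mover $p$, let $t_p$ be the largest $t$ with $Q_t\le x_p+\mu_p$, and let $o_p=x_p+\mu_p-Q_{t_p}\ge0$.

*Claim 2.* $x_p+\beta_p+\ell_p+\mu_p\ge\Lambda+t_p/q+\min\{1,o_p\}$.

Write $t=t_p$. If $t=q-1$, then $x_p+\mu_p=W+o_p$ and we are done. Otherwise $x_p+\mu_p<Q_{t+1}$. An edge in a step after step $t+1$ has $w_0$-weight larger than $x_p$ plus the length of that step. So every such edge is blocking or paid. Let $g$ be the length of step $t+1$.

If $x_p\le Q_t+\frac34g$, then every edge of step $t+1$ is blocking or paid as well. Hence $\beta_p+\ell_p\ge e_t$, and the left-hand side is at least $Q_t+o_p+e_t$.

Suppose that $x_p>Q_t+\frac34g$. At least half of the anchors $a$ of step $t+1$ satisfy $x_p+x_a\le x_p+\mu_p<Q_{t+1}$. So at most $g/2+1$ edges of this step are not blocking. As $g\ge8$, the left-hand side is at least
$$Q_t+\tfrac34g+e_t-\tfrac12g-1\ge Q_t+e_t+1.$$
In both cases Claim 2 follows from (1).

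*Claim 3.* Let $p=p_i^+$ and $p'=p_i^-$. Put $\chi_i=1$ if $pp'\in B_0(x)$ and $\chi_i=0$ otherwise. Then
$$\frac{t_p+t_{p'}}{q}+\min\{1,o_p\}+\min\{1,o_{p'}\}+\chi_i\ge\frac{q-1}{q},$$
and equality implies $t_p+t_{p'}=q-1$ and $o_p=o_{p'}=0$.

This is clear if $t_p+t_{p'}\ge q-1$. Otherwise the two levels add up to $P_{t_p}+W-P_{q-1-t_{p'}}\le W-g_1$. Then $\chi_i=1$ or $o_p+o_{p'}\ge g_1$. Either way the left-hand side is at least 1, so the inequality is strict. This gives Claim 3.

Every non-link edge contains exactly one mover, and the links between cells are not in $B_0(x)$. The three claims therefore yield
$$
\begin{aligned}
x(V)+|B_0(x)|&=x(R)+\sum_p(x_p+\beta_p)+\sum_i\chi_i\\
&\ge\tfrac14x(R)+\sum_p(x_p+\beta_p+\ell_p+\mu_p)+\sum_i\chi_i\\
&\ge\tfrac14x(R)+r\Bigl(2\Lambda+\frac{q-1}{q}\Bigr)=\tfrac14x(R)+r(W+\Lambda).
\end{aligned}
$$
If the left-hand side equals $r(W+\Lambda)$, then $x(R)=0$, and so every $\mu_p$ is zero. Moreover, Claim 3 holds with equality for all $i$. Hence $x$ is regular. $\square$

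We return to the weighting $w$. Let $k=r\Lambda$, and let $K=rW+4rZ\varepsilon$ be the total weight of the links.

**Lemma 3.** *The following statements are equivalent.*

(i) *The array $\gamma$ has a solution.*

(ii) *Some $x\in\mathbb R^V_+$ has $x(V)=K$ and $|B(x)|\le k$.*

(iii) *Some $x\in\mathbb R^V_+$ has $x(V)+|B(x)|\le K+k$.*

*Proof.* "(i) ⇒ (ii)" Let $(j_i)$ be a solution, and let $x^0$ be the regular vector with these positions. Define $\pi_0=0$ and $\pi_{h+1}=\pi_h+\gamma(i,j_i)$, where $i$ is the unique index with $\sigma(i,j_i)=h$. This is consistent modulo $r$, because the increments sum to zero. Also $|\pi_h|\le Z$. Let $y$ vanish on the anchors, and put
$$y(c_h^\pm)=Z\pm\pi_h,\qquad y(p_i^\pm)=Z\pm\pi_{\sigma(i,j_i)}.$$
Then $y\ge0$, and $x=x^0+\varepsilon y$ has $x(V)=K$.

By Lemma 2 it suffices to show that $B(x)\subseteq B_0(x^0)$. If $x^0_u+x^0_v>w_0(uv)$, then the difference is at least $1/q\ge\varepsilon w_1(uv)$, so $uv\notin B(x)$. If $x^0_u+x^0_v=w_0(uv)$, then $uv$ is an edge to an anchor, a link or an $(i,j_i)$-edge. In the first case $w_1(uv)=0$. In the other two cases the table shows that $y_u+y_v=w_1(uv)$. So again $uv\notin B(x)$.

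"(ii) ⇒ (iii)" This is immediate.

"(iii) ⇒ (i)" Write $B=B(x)$. The vector $x$ covers $G_\gamma-B$ and $w_0\le w$, so
$$\nu(G_\gamma-B,w_0)+|B|\le K+k=r(W+\Lambda)+\frac4{5q}.$$
Both the left-hand side and $r(W+\Lambda)$ are multiples of $1/q$. Hence the left-hand side is at most $r(W+\Lambda)$.

By Theorem 2 there is an $x^0\ge0$ with $B_0(x^0)\subseteq B$ and $x^0(V)=\nu(G_\gamma-B,w_0)$. Lemma 2 now forces $x^0$ to be regular and $B=B_0(x^0)$. Let $(j_i)$ be the positions of $x^0$. Then $|B|=k$, and $B$ contains no link and no $(i,j_i)$-edge.

It follows that $x(V)\le K$. The links form a matching of weight $K$, so every link $uv$ is *tight*, that is, $x_u+x_v=w(uv)$. Fix $i$, let $h=\sigma(i,j_i)$, and let $h'\in\{h,h+1\}$. The edges $p_i^+c_{h'}^-$ and $p_i^-c_{h'}^+$ have total weight $W+4Z\varepsilon$. This is also the total weight of the two links on the same four vertices. Neither edge is blocking, so both are tight. Comparing the two tight $(i,j_i)$-edges at $p_i^-$, we obtain
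$$x(c_{h+1}^+)-x(c_h^+)=\varepsilon\gamma(i,j_i). \tag{2}$$

Entries of $\gamma$ with different first indices are different. By (2), no two indices $i$ can then have the same $h$, so $i\mapsto\sigma(i,j_i)$ is a permutation. Summing (2) over all $i$ gives $\sum_i\gamma(i,j_i)=0$. $\square$

## 3 A Matching Game with a Large Deficit

An imputation of the game on $G_\gamma$ distributes $\nu(G_\gamma,w)$, whereas Lemma 3 needs the budget $K$. We add a second component that absorbs the difference. This component may only have $O(r)$ players, but it must absorb far more than $r$ units of money. Each unit withheld from it must cost a blocking pair. Biró, Kern and Paulusma [4] absorb money with disjoint odd cliques. We use nested ones.

**Lemma 4.** *Let $L\ge1$ be an integer, and let $D$ be rational with $0\le D\le L3^L/18$. In time polynomial in $3^L$ and the encoding length of $D$, we can construct a weighted graph $(H,w_H)$ on a set $U$ of $3^L$ vertices such that, with $C=\nu(H,w_H)+D$:*

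(a) *$H$ has a cover of weight $C$;*

(b) *every $x\in\mathbb R_+^U$ satisfies $x(U)+|B(x)|\ge C$.*

*Proof.* It suffices to treat $D=L3^L/18$. To see this, multiply all weights, and hence $C$ and $D$, by some $\tau\in[0,1]$. Property (a) is kept. Property (b) is trivial for $\tau=0$. For $\tau>0$ we apply it to $x/\tau$ and get $x(U)+\tau|B(x)|\ge\tau C$, which is enough.

Let $H$ be the complete graph on $U=\{0,1,2\}^L$. For $1\le j\le L$, a *cluster* of *height* $j$ is a set of $3^j$ words that agree in their first $L-j$ letters. The height of an edge is the least height of a cluster that contains it. Put $d_j=(3^{j-1}-1)/6$, so that $d_1=0$ and $d_{j+1}-d_j=3^j/9$. An edge $uv$ of height $j$ gets the weight
$$w_H(uv)=d_{L+1}-d_j=\sum_{S\ni u,v}\frac{|S|}{9},$$
where the sum is over clusters.

A matching has at most $(|S|-1)/2$ edges inside a cluster $S$. One matching attains all these bounds: process the clusters by increasing height, and in each of them match two of the three vertices that are still unmatched. Hence
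$$\nu(H,w_H)=\sum_S\frac{|S|(|S|-1)}{18}=\frac{3^Ld_{L+1}}{2}-\frac{L3^L}{18}.$$
The constant vector $d_{L+1}/2$ is thus a cover of weight $C$. This proves (a).

For (b), put $z_u=d_{L+1}/2-x_u$. We must show that $z(U)\le|B(x)|$. An edge $uv$ of height $j$ is blocking if and only if $z_u+z_v>d_j$. For $\theta>0$ define
$$f_\theta(u)=\begin{cases}1&\text{if } z_u>\theta,\\ -\frac12&\text{if } z_u\le-\theta/2,\\ 0&\text{otherwise.}\end{cases}$$
Then $z_u=\int_0^\infty f_\theta(u)\,d\theta$.

Let $2d_j<\theta\le2d_{j+1}$. An edge $uv$ of height $j$ with $f_\theta(u)=1$ and $f_\theta(v)\ge0$ is blocking, because $z_u+z_v>\theta/2>d_j$. Consider a triangle whose three edges have height $j$. We claim that the sum of its $f_\theta$-values is at most $\frac32$ times the number of its blocking edges. This is clear if no vertex has value 1. Otherwise there are three cases.

- If no vertex has value $-\frac12$, then the sum is at most 3 and at least two edges block.
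- If exactly one vertex has value $-\frac12$, then the sum is at most $\frac32$ and at least one edge blocks.
- If two vertices have value $-\frac12$, then the sum is 0.

Every vertex lies in $9^{j-1}$ such triangles, and every edge of height $j$ lies in $3^{j-1}$ of them. Let $B_j$ be the set of blocking edges of height $j$. Summing over the triangles gives
$$\sum_{u\in U}f_\theta(u)\le\frac{3|B_j|}{2\cdot3^{j-1}}.$$
The interval $(2d_j,2d_{j+1}]$ has length $2\cdot3^{j-2}$, so it contributes at most $|B_j|$ to the integral for $z(U)$. For $\theta>2d_{L+1}$ we have $f_\theta\le0$, because $x\ge0$. Hence $z(U)\le\sum_j|B_j|=|B(x)|$. $\square$

## 4 The Lower Bound for Blocking Pairs

We now put the two components together.

**Proposition 1.** *Let $q=2^b\ge2$, and let $r$ be a multiple of $q2^q$ with*
$$rb\ge m\qquad\text{and}\qquad\log_3r\ge864\,q2^q. \tag{3}$$
*Given a Subset Sum instance with $m$ integers, we can list at most $4^r$ instances of Blocking Pairs, one of which is a yes-instance if and only if the given instance is. Each has $36r\le n\le39r$ and $k\le q2^qn$, and each takes time polynomial in $r$ and the input length.*

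*Proof.* For each array $\gamma$ from Lemma 1 we construct $G_\gamma$, $K$ and $k$ as in Section 2. Let $D=\nu(G_\gamma,w)-K$. The links form a matching, so $D\ge0$. Every edge has weight at most $W+1$ and contains a mover or a cell of sign $+$. Hence $D\le3r(W+1)\le48q2^qr$.

Let $L=\lceil\log_3r\rceil$, so that $r\le3^L<3r$. By (3) we have $D\le L3^L/18$, and Lemma 4 gives a graph $H$. Let $(N,v)$ be the matching game on the disjoint union of $G_\gamma$ and $H$. It has $n=36r+3^L$ players, and $k=r\Lambda\le q2^qn$. Furthermore,
$$v(N)=(K+D)+(C-D)=K+C.$$

Suppose that $\gamma$ has a solution. We combine the vector from Lemma 3(ii) with the cover from Lemma 4(a). This is an imputation with at most $k$ blocking pairs.

Conversely, let $x$ be an imputation with at most $k$ blocking pairs. Then $x(N)+|B(x)|\le K+C+k$. By Lemma 4(b), the component $H$ contributes at least $C$ to the left-hand side. So the restriction of $x$ to $V$ satisfies Lemma 3(iii), and $\gamma$ has a solution. $\square$

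**Theorem 3.** *Assume ETH.*

(a) *There is an $\eta>0$ such that Blocking Pairs cannot be solved in $O^*(2^{\eta n\log\log\log n})$ time.*

(b) *Let $f$ be any function that tends to infinity. There is no constant $a$ such that the instances with $k\le nf(n)$ can be solved in $O^*(a^n)$ time.*

*Proof.* Let $\delta$ be as in Theorem 1. We consider a Subset Sum instance with $m$ integers, where $m$ is sufficiently large. Once $q=2^b$ is chosen, we let $r$ be the least multiple of $q2^q$ with $rb\ge m$.

(a) Let $q$ be the largest power of two with $q\le\frac12\log\log m$. Then $b\ge\log\log\log m-2$ and $q2^q=o(\log m)$. Hence $m/b\le r\le2m/b$, and (3) holds. The instances of Proposition 1 have $n\le78m/b\le m$, so $n\log\log\log n\le156m$. Their number is at most $4^r=2^{o(m)}$. An algorithm as in (a) would solve Subset Sum in $O^*(2^{(156\eta+o(1))m})$ time. For $\eta=\delta/200$ this contradicts Theorem 1.

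(b) Suppose that such a constant $a\ge1$ exists. Fix $b$ so large that $(4a^{39})^{2/b}\le2^\delta$. Now $q$ is a constant. For large $m$ we have $r\le2m/b$, condition (3) holds, and $q2^q\le f(n)$. So the algorithm applies to all instances of Proposition 1. It solves Subset Sum in $O^*(4^ra^{39r})=O^*(2^{\delta m})$ time, a contradiction. $\square$

If the budget is part of the input, then $H$ is not needed and the bound becomes stronger.

**Corollary 1.** *Under ETH, Matching Interdiction on weighted bipartite graphs with $n$ vertices cannot be solved in $O^*(2^{o(n\log\log n)})$ time.*

*Proof.* By Theorem 2, $(G_\gamma,k,K)$ is a yes-instance if and only if some $x\ge0$ has $x(V)\le K$ and $|B(x)|\le k$. By Lemma 3 this holds if and only if $\gamma$ has a solution. Let $q=2^b$ be the largest power of two with $q\le\frac12\log m$, and choose $r$ as in the previous proof. For large $m$ we have $r\le2m/b$. Lemma 1 gives $2^{o(m)}$ instances with $n=36r$, and hence $n\log\log n=O(m)$. The result follows from Theorem 1. $\square$

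## 5 The Limits of the Lower Bound

We now show that Theorem 3(b) is best possible, and we bound the room that is left in Theorem 3(a). We use Edmonds' duality theorem; see also [13]. A family of sets is *laminar* if any two members are nested or disjoint.

**Theorem 4 ([9]).** *For every weighted graph $G=(N,E)$ there are $y\in\mathbb R^N_+$, a laminar family $\mathcal L$ of odd subsets of $N$, and numbers $z_S\ge0$ for $S\in\mathcal L$, such that*
$$y_u+y_v+\sum_{S\ni u,v}z_S\ge w(uv)\ \text{ for all } uv\in E,\qquad y(N)+\sum_{S}\frac{|S|-1}{2}z_S=\nu(G,w).$$

**Lemma 5.** *Every instance of Blocking Pairs with $k\ge n\ln n$ is a yes-instance.*

*Proof.* Take $y$, $\mathcal L$ and $z$ from Theorem 4, and order the players uniformly at random. Player $u$ receives $y_u$, plus $z_S/2$ for each $S\in\mathcal L$ that contains $u$ and in which $u$ is not first. This is an imputation.

An edge $uv$ can only block if it lies in a member of $\mathcal L$ in which $u$ or $v$ is first. Then $u$ or $v$ is also first in the smallest member $S_{uv}$ that contains both. This has probability $2/|S_{uv}|$. The members containing a fixed $u$ form a chain, so the $j$th smallest of the numbers $|S_{uv}|$ is at least $j+1$. The expected number of blocking pairs is therefore at most $\frac n2\sum_{j=1}^{n-1}\frac2{j+1}\le n\ln n$. $\square$

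The next proof recovers an edge set from its degrees. It follows the idea of Balinski's signatures for the assignment problem [1].

**Theorem 5.** *Blocking Pairs can be solved in $O^*\bigl(\binom{n+2k}{n}\bigr)$ time. Hence it can be solved in $O^*(2^{O(n)})$ time if $k=O(n)$, and in $O^*(2^{O(n\log\log n)})$ time in general.*

*Proof.* There are $\binom{n+2k}{n}$ vectors $d\in\mathbb Z^N_+$ with $d(N)\le2k$. For each of them we compute a maximum weight set $F\subseteq E$ with degree vector $d$, if one exists. This takes polynomial time [13]. We accept if $G-F$ has a cover of weight at most $v(N)$, which we test by linear programming. Such a cover can be increased to an imputation with at most $|F|\le k$ blocking pairs.

Conversely, let $x$ be an imputation with $|B(x)|\le k$, and let $F$ be the set computed for the degree vector of $B(x)$. The two sets have the same degrees and $w(F)\ge w(B(x))$, so
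$$\sum_{uv\in F}\bigl(w(uv)-x_u-x_v\bigr)\ge\sum_{uv\in B(x)}\bigl(w(uv)-x_u-x_v\bigr).$$
A term is positive exactly if its edge lies in $B(x)$. Hence $B(x)\subseteq F$. So $x$ covers $G-F$, and the algorithm accepts.

By Lemma 5 we may assume that $k<n\ln n$. Then $\binom{n+2k}{n}\le(e(1+2\ln n))^n$. $\square$

**Corollary 2.** *Under ETH, Blocking Pairs for explicitly given matching games is neither polynomially solvable nor NP-hard.*

*Proof.* All coalition values can be computed from the graph in $O^*(2^n)$ time. A polynomial algorithm for explicit games would thus give an $O^*(2^{O(n)})$ algorithm for Blocking Pairs, contrary to Theorem 3.

An explicit input of length $T$ has $n\le\log T$, and the edge weights are the values of the two-player coalitions. Theorem 5 solves it in $T^{O(\log\log\log T)}$ time. NP-hardness would then give a quasi-polynomial algorithm for 3-SAT, contrary to ETH. $\square$

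The NP-completeness result of [4] holds for simple games. Theorem 3 does not, and it fails for node matching games as well.

**Proposition 2.** *For node matching games, Blocking Pairs can be solved in $O^*(2^n)$ time.*

*Proof.* Put $y=x-w^*$, so that $uv$ blocks if and only if $y_u+y_v<0$. It suffices to minimize $y(N)$ over all $y\ge-w^*$ with at most $k$ blocking edges.

For a fixed set $F$ of edges that may block, the minimum is attained at a vertex of the polyhedron given by $y\ge-w^*$ and $y_u+y_v\ge0$ for $uv\in E\setminus F$. All coordinates of a vertex lie in $Y=\{0\}\cup\{\pm w^*_u\mid u\in N\}$. Indeed, suppose that some coordinate equals $\theta\notin Y$. Then replacing all coordinates $\pm\theta$ by $\pm(\theta+\xi)$ keeps $y$ feasible for all small $|\xi|$, so $y$ is not a vertex.

Order $Y$ by decreasing absolute value, with a positive number before its negative. List the players in the order of their values. An edge then blocks if and only if its earlier end has a negative value.

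We build the list by dynamic programming. A state consists of the set $S$ of listed players, the last value used, and the number of blocking edges with an end in $S$. For each state we store the minimum of $y(S)$. We may append $u\notin S$ with any value in $Y$ that is at least $-w_u^*$ and does not precede the last value. If this value is negative, the count grows by the number of neighbors of $u$ outside $S$. There are $O^*(2^n)$ states and transitions. $\square$

## 6 Future Research

Our two general bounds do not match. Under ETH, the best exponent for Blocking Pairs has order between $n\log\log\log n$ and $n\log\log n$, and we leave its exact order open. Our construction loses a logarithm because the step lengths in Lemma 2 double, so a mover with $q$ positions needs about $q2^q$ blocking pairs.

The weighting $w_1$ stores the integers of a Subset Sum instance, so our proof depends on the binary encoding. We do not know if Blocking Pairs can be solved in $2^{O(n)}$ time when the weights are integers bounded by a polynomial in $n$.
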